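# One-Dimensional Fitting of Two Corresponding Sets of Points When Both Sets Move

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two ordered rows of $n$ points lie on parallel lines and are joined in pairs by wires, which may cross arbitrarily. Both rows may be shifted and spread out, and the total weighted horizontal wire length is to be minimized. We prove that the crossings can be eliminated exactly: in linear time, the problem reduces to two instances of one-row $L_1$ fitting with total variation penalties. With a known one-row algorithm, this gives a deterministic $O(n\log\log n)$-time algorithm for real coordinates and nonnegative real weights. For unit weights, we also compute the entire trade-off between channel length and wire length in $O(n\log^2 n)$ time.

## 1. Introduction

Let $s_1\le\cdots\le s_n$ and $t_1\le\cdots\le t_n$ be the positions of two tightly packed rows of points. For a permutation $\pi$, a wire of weight $w_i\ge0$ joins upper point $i$ to lower point $\pi(i)$. We move the points to $X_i=s_i+x_i$ and $Y_j=t_j+y_j$, and study the problem

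$$
\begin{aligned}
&\min\ \sum_{i=1}^n w_i\,|X_i-Y_{\pi(i)}|+\sum_{i=1}^{n-1}\alpha_i\Delta x_i+\sum_{j=1}^{n-1}\beta_j\Delta y_j\\
&\text{s.t. }\ x_1\le\cdots\le x_n,\qquad y_1\le\cdots\le y_n,
\end{aligned}\tag{Q}
$$

where $\Delta x_i=x_{i+1}-x_i$. The *prices* $\alpha_i,\beta_j\ge0$ are zero in the basic problem. They also let us express rigid modules and nets with many terminals.

Imai [6], improving on Ohmura et al. [13], minimized $\sum|x_i-a_i|$ subject to $x_1\le\cdots\le x_n$ in $O(n\log n)$ time. His motivation was the wiring of modules on two parallel lines. His formulation is (Q) with the lower row held still and with the *offsets*

$$a_i=t_{\pi(i)}-s_i .$$

He also observed that the order of the offsets is enough to determine an optimum. We ask what remains of these facts when both rows move. With one row fixed, crossings play no role. With both rows free, the variables interact along two paths joined by an arbitrary matching, and this graph can be an expander.

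Problem (Q) is the two-layer case of coordinate assignment in graph drawing, which is solved by network flow methods [4,7]. The closest work is that of Jünger, Mutzel and Spisla [7]. They send blank space through the layers as a flow, charge it for the edges that it crosses, and allow a prescribed width. The dual of (Q) is a minimum-cost flow problem with $O(n)$ arcs. It takes $O(n^2\log^2n)$ time for real data [14] and $n^{1+o(1)}$ time for polynomially bounded integers [3], and a recent preprint [1] announces a randomized near-linear flow algorithm. In VLSI layout, the algorithms of [8] move one row while the others stay fixed. Those of [2,5] move both sides of a channel, but minimize its density.

Our main result, Theorem 3.1, is that the crossings can be replaced by prices on the gaps of one row. These prices do not depend on the coordinates. We obtain the following consequences.

- Up to linear-time reductions, (Q) is equivalent to one-row $L_1$ fitting with total variation penalties. By the algorithm of [9] for that problem, (Q) takes $O(n\log\log n)$ time (Theorem 4.1).
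- Given $\pi$, the weights and the prices, the order of the offsets still determines an optimum (Theorem 4.2).
- For unit weights and integer prices, the optimum values for all channel lengths can be found together in $O(n\log^2n)$ time (Theorem 5.1). This needs a further argument, which bounds the movement of the dual solution by a harmonic sum.

All algorithms are deterministic. Arithmetic operations and comparisons on real numbers have unit cost.

## 2. Preliminaries

Put $W=\sum w_i$, $r^+=\max(r,0)$ and $r^-=\max(-r,0)$. A feasible pair $(x,y)$ is called a *placement*.

Closing a gap by $\delta$, by shifting the part of the row after it, increases the wire cost by at most $W\delta$. Hence a gap of price $W+1$ is closed in every optimum. This expresses rigid modules, which are the groups in Imai's problem (P). A terminal with several wires is represented by coincident points joined rigidly.

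Consider also a net whose extreme terminals are $X'\le X''$ above and $Y'\le Y''$ below. Its horizontal span is

$$\tfrac12\bigl(|X'-Y'|+|X''-Y''|+(X''-X')+(Y''-Y')\bigr).$$

It is therefore represented by two wires and additions to the prices.

The one-row problem that we use has data $a_i$ and nonnegative $w_i,\alpha_i,\mu_i$:

$$\min_{z\in\mathbb R^n}\ R(z)=\sum_{i=1}^n w_i|z_i-a_i|+\sum_{i=1}^{n-1}\bigl(\alpha_i(\Delta z_i)^++\mu_i(\Delta z_i)^-\bigr).\tag{R}$$

**Lemma 2.1** (Kolmogorov, Pock and Rolínek [9, Section 4.3]). If the set of minimizers of (R) is nonempty and bounded, its coordinatewise least element can be computed in $O(n\log\log n)$ time. The same holds when the terms $w_i|z_i-a_i|$ are replaced by convex piecewise linear functions of $z_i$ with $O(1)$ breakpoints each. □

Clamping $z$ to the range of the data never increases the objective. We may therefore ensure boundedness by adding, for each $i$, the distance from $z_i$ to that range.

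The next lemma is a standard form of Imai's observation on orders.

**Lemma 2.2.** If $z$ solves (R) for the data $(a_i)$ and $\psi$ is nondecreasing, then $(\psi(z_i))$ solves (R) for the data $(\psi(a_i))$.

Proof: Each term of $R$ is a positively homogeneous convex function of one difference. Its subdifferential depends only on the sign of that difference, and is largest when the difference is zero. Applying $\psi$ either keeps the sign or makes the difference zero. Thus $0$ remains a subgradient. □

In particular, rounding down to the nearest data value preserves optimality. The least minimizer in the range of the data therefore has all its coordinates among the $a_i$.

## 3. Uncrossing the Wires

For $0\le i,j\le n$, let $c(i,j)$ be the total weight of the wires $l$ for which exactly one of $l\le i$ and $\pi(l)\le j$ holds. These are the wires met by a cut from upper gap $i$ to lower gap $j$. Such crossing counts are also the arc costs in [7]. Put $\beta_0=\beta_n=0$, and define

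$$\mu_i=\min_{0\le j\le n}\bigl(\beta_j+c(i,j)\bigr)\qquad(1\le i<n).\tag{1}$$

Let $j_i$ attain this minimum.

**Theorem 3.1.** For every nondecreasing $x$,

$$\min_y\Bigl[\sum_i w_i|x_i-y_{\pi(i)}-a_i|+\sum_j\beta_j\Delta y_j\Bigr]=\min_u\Bigl[\sum_i w_i|x_i-u_i-a_i|+\sum_i\mu_i\Delta u_i\Bigr],$$

where $y$ and $u$ range over the nondecreasing vectors in $\mathbb R^n$.

Proof: Note that $x_i-y_{\pi(i)}-a_i=X_i-Y_{\pi(i)}$. We convert a candidate for either side into a candidate for the other side of no greater cost.

*From $u$ to $y$.* Insert the space $\Delta u_i$ into lower gap $j_i$. With brackets denoting indicators, this gives

$$y_k=u_1+\sum_i\Delta u_i\,[k>j_i].\tag{2}$$

This vector is nondecreasing, and $\sum_j\beta_j\Delta y_j=\sum_i\beta_{j_i}\Delta u_i$. Since $u_l=u_1+\sum_i\Delta u_i[l>i]$, we have

$$\sum_l w_l|y_{\pi(l)}-u_l|\le\sum_i\Delta u_i\sum_l w_l\,\bigl|[\pi(l)>j_i]-[l>i]\bigr|=\sum_i c(i,j_i)\Delta u_i .$$

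By the triangle inequality and (1), $y$ costs no more than $u$.

*From $y$ to $u$.* We cut out of the channel the vertical strips above the space inserted in the lower row. The intervals

$$J_j=(Y_j,\ Y_j+\Delta y_j)\subseteq(Y_j,Y_{j+1})$$

are disjoint. Let $J$ be their union, and put

$$\varphi(\xi)=y_1+\operatorname{length}\bigl(J\cap(-\infty,\xi]\bigr),\qquad \eta(\xi)=\xi-\varphi(\xi).$$

Both functions are nondecreasing, and they satisfy $\varphi(Y_j)=y_j$ and $\eta(Y_j)=t_j$. Set $u_i=\varphi(X_i)$. This vector is nondecreasing because $X_1\le\cdots\le X_n$. Since $\eta$ and $\varphi$ are nondecreasing and sum to the identity,

$$|X_i-Y_{\pi(i)}|=|\eta(X_i)-\eta(Y_{\pi(i)})|+|\varphi(X_i)-\varphi(Y_{\pi(i)})|.$$

The first term equals $|x_i-u_i-a_i|$. The second is the length of the part of $J$ spanned by wire $i$.

Let $i(\xi)$ be the number of upper points to the left of $\xi$. For all but finitely many $\xi\in J_j$, the wires spanning $\xi$ have total weight $c(i(\xi),j)$. Hence the cost of $y$ is exactly

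$$\sum_i w_i|x_i-u_i-a_i|+\sum_j\int_{J_j}\bigl(\beta_j+c(i(\xi),j)\bigr)\,d\xi .$$

The integrand is nonnegative. On $J\cap(X_i,X_{i+1})$, which has length $\Delta u_i$, it is at least $\mu_i$. Thus $u$ costs no more than $y$. □

It matters that the offsets come from two ordered rows. Take $n=2$, $\pi=(2,1)$, unit weights, $\beta_1=0$ and $x=0$. For $a=(0,1)$, which no ordered rows produce, the two minima are $0$ and $1$.

## 4. Algorithm for Two Movable Rows

We first eliminate one of the two sets of variables.

**Lemma 4.1.** With $a_i=t_{\pi(i)}-s_i$ and $\mu_i$ as in (1), problems (Q) and (R) have the same optimum value. Given the $j_i$, an optimum of (R) yields an optimum of (Q) in $O(n)$ time.

Proof: By Theorem 3.1, the value of (Q) is the minimum, over nondecreasing $x$ and $u$, of

$$\sum_i w_i|x_i-u_i-a_i|+\sum_i(\alpha_i\Delta x_i+\mu_i\Delta u_i).\tag{3}$$

For $z=x-u$ we have $(\Delta z_i)^+\le\Delta x_i$ and $(\Delta z_i)^-\le\Delta u_i$, so (3) is at least $R(z)$. For any $z$, equality is attained by

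$$x_1=z_1,\quad u_1=0,\quad \Delta x_i=(\Delta z_i)^+,\quad \Delta u_i=(\Delta z_i)^-.\tag{4}$$

The vector $y$ in (2) is then computed by prefix sums. □

Formula (1) involves a matrix of quadratic size. Its row minima can be found by a second fitting problem, whose data are the entries of $\pi^{-1}$. For unit weights and zero prices, this is exactly Imai's problem.

**Lemma 4.2.** All $\mu_i$ and $j_i$ can be computed by solving one instance of (R) of size $n$, with $O(n)$ additional time.

Proof: The difference $c(i+1,j)-c(i,j)$ is $w_{i+1}$ for $j<\pi(i+1)$ and $-w_{i+1}$ otherwise. It is nonincreasing in $j$, so the least minimizer in (1) is nondecreasing in $i$. Consequently, the minimum of

$$\sum_{i=1}^{n-1}\bigl(\beta_{j_i}+c(i,j_i)\bigr)\quad\text{over}\quad 0\le j_1\le\cdots\le j_{n-1}\le n\tag{5}$$

is $\sum\mu_i$, and every minimizing sequence attains all the minima in (1).

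These sequences correspond bijectively to the nondecreasing vectors $v\in\{1,\dots,n\}^n$, through $j_i=\#\{k:v_k\le i\}$. Put $b_k=\pi^{-1}(k)$. Then $|v_k-b_k|$ counts the $i$ for which exactly one of $k\le j_i$ and $b_k\le i$ holds. Also, $\Delta v_k$ counts the $i$ with $j_i=k$. The sum in (5) therefore equals

$$\sum_k w_{b_k}|v_k-b_k|+\sum_k\beta_k\Delta v_k .$$

Giving descents the price $W+1$ makes this an instance of (R) whose optima are nondecreasing. By Section 2, we obtain an optimum with coordinates in $\{1,\dots,n\}$.

Finally, a unit change in either argument of $c$ affects only one wire. All the values $c(i,j_i)$ are thus found in one monotone walk of $O(n)$ steps. □

The algorithm is now as follows.

1. Compute the $\mu_i$ and $j_i$ by Lemma 4.2.
2. Solve (R) for the offsets $a_i$.
3. Recover the placement by (4) and (2).

For an example, take unit weights, zero prices and

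$$\pi=(2,3,4,5,1),\qquad s=(0,1,6,7,8),\qquad t=(0,1,2,3,4).$$

Then $a=(1,1,-3,-3,-8)$ and every $\mu_i$ is $1$. The vector $z=(1,1,-3,-3,-3)$ solves (R), with value $9$. Its only descent is at $i=2$, and $j_2=3$. So four units of space go after the *third* lower point, giving $X=(1,2,7,8,9)$ and $Y=(0,1,2,7,8)$. Four wires are straight and the fifth has length $9$. With the lower row fixed, the optimum would be $13$.

There is also a reduction in the other direction. Given any instance of (R), take $\pi$ to be the identity, $\beta_i=\mu_i$, $s_i=iM$ and $t_i=iM+a_i$, where $M=\max|\Delta a_i|$. The objective of (Q) is then (3) with $u=y$, so an optimum placement gives the optimum $z=x-y$. We have proved the following.

**Theorem 4.1.** In $O(n)$ time, (Q) reduces to two instances of (R) of size $n$, and (R) reduces to one instance of (Q) of size $n$. In particular, (Q) is solvable in $O(n\log\log n)$ time for all real coordinates and all nonnegative real weights and prices. □

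Step 1 does not use the coordinates. By Lemma 2.2, Step 2 may be run on the ranks of the offsets, with each rank replaced by its offset afterwards. This fixes which offset each $z_i$ equals, and the weak sign of each $\Delta z_i$. Formulas (4) and (2) then become linear.

**Theorem 4.2.** Fix $\pi$, the weights, the prices and a permutation $\rho$. There are linear forms in $a_1,\dots,a_n$, with integer coefficients, that give an optimum $(x,y)$ of (Q) for all ordered rows $s,t$ whose offsets satisfy $a_{\rho(1)}\le\cdots\le a_{\rho(n)}$. □

## 5. Channels of Bounded Length

Spreading the rows may shorten the wires at the expense of a longer channel. The *length* of a placement is $\max(X_n,Y_n)-\min(X_1,Y_1)$. Put $T=t_n-t_1$. For $L\ge L_0=\max(s_n-s_1,T)$, let $C(L)$ be the minimum of (Q) over placements of length at most $L$. Closing a gap does not increase the length, so the price $W+1$ still enforces rigidity.

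Introduce the constants $z_0=a_0=t_1-s_1$ and $z_{n+1}=a_{n+1}=t_n-s_n$, and put

$$\ell(z)=T+\sum_{k=0}^n(z_k-z_{k+1})^+ .$$

**Lemma 5.1.** $C(L)=\min\{R(z):\ell(z)\le L\}$. Formulas (4) and (2) turn a minimizer into an optimum placement.

Proof: It suffices to follow the length through the two conversions of Sections 3 and 4.

A placement has length $(Y_1-X_1)^++(T+y_n-y_1)+(X_n-Y_n)^+$. For $z_i=x_i-\varphi(X_i)$, we have

$$z_0-z_1=\eta(Y_1)-\eta(X_1),\qquad z_n-z_{n+1}=\eta(X_n)-\eta(Y_n).$$

The other descents of $z$ sum to at most $u_n-u_1\le y_n-y_1$. Since $\eta$ is nondecreasing and 1-Lipschitz, $\ell(z)$ is at most the length of the placement.

Conversely, (4) and (2) give $0\le y_1\le y_n\le u_n$, together with

$$X_1=t_1-(z_0-z_1),\qquad X_n=t_n+u_n+(z_n-z_{n+1}).$$

All points therefore lie between $t_1-(z_0-z_1)^+$ and $t_n+u_n+(z_n-z_{n+1})^+$. This interval has length $\ell(z)$. □

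For $\lambda\ge0$, define the concave function $g(\lambda)=\min_z(R(z)+\lambda\ell(z))$. Linear programming duality gives

$$C(L)=\max_{\lambda\ge0}\bigl(g(\lambda)-\lambda L\bigr).\tag{6}$$

Lu [10] follows the primal solutions of a related parametric problem, in which all gaps have a common penalty. Our penalties $\mu_k+\lambda$ vary from gap to gap, and we follow the dual solutions instead.

Put $\alpha_0=\alpha_n=\mu_0=\mu_n=0$. Then $R(z)+\lambda(\ell(z)-T)$ is the maximum of

$$\sum_{i=1}^n f_i(a_i-z_i)+\sum_{k=0}^nF_k(z_k-z_{k+1})$$

over $|f_i|\le w_i$ and $-\alpha_k\le F_k\le\mu_k+\lambda$. Exchanging the minimum and the maximum forces $f_i=F_i-F_{i-1}$. With $f_0=F_0$ and $f_{n+1}=-F_n$, it follows that $g(\lambda)-\lambda T$ is the value of

$$
\begin{aligned}
&\max\ \sum_{i=0}^{n+1}a_if_i\\
&\text{s.t. }\ \sum_{i=0}^{n+1}f_i=0,\qquad |f_i|\le w_i\quad(1\le i\le n),\\
&\qquad -\alpha_k\le F_k=f_0+\cdots+f_k\le\mu_k+\lambda\quad(0\le k\le n).
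\end{aligned}\tag{$D_\lambda$}
$$

In the rest of this section the weights and prices are integers. The coordinates remain real.

**Lemma 5.2.** For integer $\lambda\ge0$, problem $(D_\lambda)$ has an integer optimum. The function $g$ is affine between consecutive integers and on $[W+1,\infty)$.

Proof: Each constraint is an integer bound on one of $F_0,\dots,F_n$, or on a difference of two of $F_0,\dots,F_n,\lambda$. Replace each of these numbers $r$ by $\lfloor r+\tau\rfloor$, with a common $\tau$ uniform in $[0,1)$. This preserves the constraints, and preserves each number in expectation. The first assertion follows. It also follows that $g$ lies on or below its chord between consecutive integers, and concavity gives equality.

Let $F$ be optimal for $\lambda_0=W+1$. Its entries differ by at most $W$, so it meets no upper bound $\mu_k+\lambda_0$ or it meets no lower bound $-\alpha_k$. It remains optimal when the inactive family of bounds is deleted. In the first case, $F$ is thus optimal for every $\lambda\ge\lambda_0$. In the second case, the translate $(F_k+\lambda-\lambda_0)$ is optimal without the lower bounds, and it satisfies them. In both cases the value is affine in $\lambda$. □

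Hence only $\lambda=0,1,\dots,W+1$ are needed in (6).

When solving $(D_\lambda)$ we consider only integer vectors, and we make the $a_i$ distinct by the symbolic perturbation $a_i+i\varepsilon$. A *swap* $(i,j)$ replaces $f$ by $f+e_i-e_j$, where $e_i$ is a unit vector. Its *gain* is $a_i-a_j$. The next lemma is a case of the steepest descent theorem for M-convex functions [12,15]. We include a proof.

**Lemma 5.3.** For integer $\lambda\ge 0$, problem $(D_\lambda)$ has a unique integer optimum $h$. From any feasible integer $f$, repeatedly making a feasible swap of largest gain reaches $h$ in $\|f-h\|_1/2$ steps.

Proof: We first show an exchange property. If $f,h$ are any feasible integer vectors and $f_i<h_i$, then there is a $j$ with $f_j>h_j$ such that $f+e_i-e_j$ and $h-e_i+e_j$ are both feasible.

Let $H_k$ be the prefix sums of $h$, and put $d_k=H_k-F_k$, so that $d_{-1}=d_{n+1}=0$. If $d_i>0$, take the first $j>i$ with $d_j<d_{j-1}$. Then $d\ge1$ on $[i,j-1]$. Otherwise $d_{i-1}<0$, and we take the last $j<i$ with $d_j<d_{j-1}$. Then $d\le-1$ on $[j,i-1]$. In either case, the coordinates and prefix sums of both new vectors lie between those of $f$ and $h$. This proves the property.

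Now let $h$ be optimal and $f\ne h$. In the exchange property, optimality of $h$ forces $a_i>a_j$. So $f$ has an improving swap, and $h$ is unique.

Let $f'=f+e_i-e_j$ result from a best swap. Suppose that $h_i\le f_i$. Exchange between $h$ and $f'$ at $i$ gives a $k$ for which $h+e_i-e_k$ and $f+e_k-e_j$ are feasible. The first fact implies $a_k>a_i$, so $(k,j)$ is a better swap, a contradiction.

Suppose that $h_j\ge f_j$. Exchange between $f'$ and $h$ at $j$ gives a $k$ for which $h-e_j+e_k$ and $f+e_i-e_k$ are feasible. Then $a_k<a_j$, so $(i,k)$ is better, again a contradiction.

Thus $h_i>f_i$ and $h_j<f_j$, and the distance to $h$ falls by two. □

Write $f^\lambda$ for this optimum. The key point is that it changes little once $\lambda$ is large.

**Lemma 5.4.** The number $p=\|f^{\lambda+1}-f^\lambda\|_1/2$ is at most $n+1$. For integer $\lambda\ge1$, it is at most $1+W/(2\lambda)$.

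Proof: Put $f=f^\lambda$, $h=f^{\lambda+1}$ and $d_k=H_k-F_k$. Call an interval $[i,j-1]\subseteq[0,n]$ a *peak* if $d$ is constant on it and greater than both $d_{i-1}$ and $d_j$. Define a *valley* in the same way, with "smaller" in place of "greater".

At a peak we have $h_i>f_i$ and $h_j<f_j$. Hence raising $F$ by one on the peak, or lowering $H$ by one there, respects the bounds $\pm w_l$ on the coordinates. These two swaps have opposite nonzero gains, and the improving one must violate a prefix bound. So the peak contains a $k$ with

$$F_k=\mu_k+\lambda\ \ (\text{whence }d_k\le1)\qquad\text{or}\qquad H_k=-\alpha_k\ \ (\text{whence }d_k\le0).$$

At a valley, we try lowering $F$ and raising $H$. This gives a $k$ in the valley with

$$F_k=-\alpha_k\ \ (\text{whence }d_k\ge0)\qquad\text{or}\qquad H_k=\mu_k+\lambda+1\ \ (\text{whence }d_k\ge1).$$

A negative minimum of $d$ would lie in a valley, and a maximum above one would lie in a peak. Therefore $d$ takes only the values $0$ and $1$. It has exactly $p$ runs of ones, so $p\le n+1$.

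Each run of ones is a peak, and contains a $k$ with $F_k=\mu_k+\lambda\ge\lambda$. Each run of zeros between two of them is a valley, and contains a $k$ with $F_k=-\alpha_k\le0$. Consequently,

$$2(p-1)\lambda\le\sum_{i=1}^n|F_i-F_{i-1}|\le W.\qquad\square$$

We start from $f=0$, which is feasible for $\lambda=0$, and reach $f^0$ in at most $W/2$ swaps. Each $f^\lambda$ is feasible for $\lambda+1$ and serves as the next starting point. Summing Lemma 5.4 over $\lambda\le W$ bounds the total number of swaps by $O(N\log N)$, where $N=n+W$.

**Lemma 5.5.** After $O(n)$ preprocessing, we can find a best feasible swap, perform a swap, or increment $\lambda$ in $O(\log n)$ time.

Proof: We use a segment tree with lazy additions, and describe it for swaps with $i<j$. A second tree, with the order reversed and slacks $F_k+\alpha_k$, handles $i>j$.

Between indices $k$ and $k+1$, put a *link* of slack $\mu_k+\lambda-F_k$. Put $w_0=w_{n+1}=\infty$. The swap $(i,j)$ is feasible exactly when $f_i<w_i$, $f_j>-w_j$, and no link between $i$ and $j$ has slack zero.

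Consider a segment of the alternating sequence of indices and links, in which some links are declared blocked. Its *record* states whether any link is blocked, and holds three values with the indices attaining them:

- the largest $a_i$ with $f_i<w_i$ and no blocked link after $i$;
- the smallest $a_j$ with $f_j>-w_j$ and no blocked link before $j$;
- the largest $a_i-a_j$ with $i<j$, $f_i<w_i$, $f_j>-w_j$ and no blocked link between them.

Records of adjacent segments combine in constant time.

Each node of the tree stores its minimum slack and two records. In the first, no link is blocked. In the second, the links of minimum slack in that node are blocked. A parent's second record uses a child's second record if their minima agree, and the child's first record otherwise. The best swap is read from the root's second record if its minimum is zero, and from its first record otherwise.

Adding a constant to all slacks below a node changes neither of its records. Range additions can therefore be made lazily in $O(\log n)$ time. In each tree, a swap is one range addition and two leaf updates. Incrementing $\lambda$ is one range addition in the first tree. □

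We maintain the objective value during the swaps, and so obtain $g(0),\dots,g(W+1)$. By (6), $C$ is the upper envelope of $W+2$ lines with sorted slopes. This envelope is found in linear time.

For a single $L$, large weights can be handled as well. Find an integer maximizer $m$ in (6) by binary search, evaluating $g$ by Lemma 2.1. Let $z'$ be a minimizer for $\lambda=m+\frac12$ and, if $m>0$, let $z''$ be one for $\lambda=m-\frac12$. By Lemma 5.2, both are also minimizers for $\lambda=m$, and $\ell(z')$ and $\ell(z'')$ are the right and left slopes of $g$ at $m$. Thus $\ell(z')\le L$, and $L\le\ell(z'')$ if $m>0$.

If $m=0$, take $z=z'$. Otherwise take $z=\theta z'+(1-\theta)z''$, where $\theta\in[0,1]$ satisfies $\theta\ell(z')+(1-\theta)\ell(z'')=L$. Convexity gives $\ell(z)\le L$ and $R(z)\le g(m)-mL=C(L)$. Lemma 5.1 then supplies the placement.

**Theorem 5.1.** Let the coordinates be real and the weights and prices be nonnegative integers, and put $N=n+W$.

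(a) The whole piecewise linear function $C$ on $[L_0,\infty)$ can be computed in $O(N\log^2N)$ time. For unit weights this is $O(n\log^2n)$.

(b) For any given $L\ge L_0$, an optimum placement of length at most $L$ can be computed in $O(n\log\log n\cdot\log(W+2))$ time. □

Computing the whole function is at least as hard as sorting. Take two rigid rows, unit weights and the identity permutation, with $a_1=a_n=0$ and $a_2,\dots,a_{n-1}>0$. Then $C(L)=\min_{|r|\le L-T}\sum_{i=1}^n|r-a_i|$, and its breakpoints list the offsets below the median in order.

## 6. Concluding Remarks

Letting the second row move leaves the fitting problem one-dimensional, however the wires cross. By Theorem 4.1, any faster algorithm for (R) applies at once to (Q).

Theorem 3.1 holds for each fixed position of the upper row, so that row may carry any further costs or constraints. In a layout with wires only between consecutive rows, both outer channels can therefore be uncrossed. For three rows, this gives a linear-size problem on a planar graph, the kind of structure to which Imai [6] points in connection with compaction. For density objectives and for river routing [11], the models are different and our results make no claim.

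Theorem 4.2 does not extend to three rows. Let the outer rows be rigid pairs of widths $A,B>0$. Wire both, in order, to a middle pair with minimum separation zero and price one. If the middle gap is $\delta$, the least cost is $|\delta-A|+|\delta-B|+\delta$, whose unique minimizer is $\min(A,B)$. Translate one outer row far away in the input. The order of the offsets is then the same whether $A<B$ or $B<A$, and no single linear form gives the optimum gap.

We leave open whether three rows with real data admit an $O(n\log^{O(1)}n)$-time algorithm, and whether one logarithm can be removed from Theorem 5.1(a).
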